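# Limits of Optimality Conditions and Perturbation Theory for the Best Multilinear Rank Approximation at Proportional Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best rank-$(r,r,r)$ approximation of a real $n\times n\times n$ tensor is studied as a maximization problem on three Grassmann manifolds, with $r$ a fixed fraction of $n$. Three worst-case quantities are determined up to the constant in the exponent. First, necessary conditions of order $2^{\Theta(n^2)}$ may be needed to reject a stationary point that is not a local maximum. Second, testing local maximality at a stationary point with a negative semidefinite Hessian is coNP-hard. For data of polynomial bit length the test takes time $2^{\Theta(n^2)}$, where the lower bound assumes the exponential time hypothesis. Third, for integer tensors of polynomial bit length, the largest condition number of a maximum with a negative definite Hessian is $2^{2^{\Theta(n^2)}}$. This order is attained at a global maximum, which is not asserted to be the only one. In all the examples the three mode gaps are within a factor 13 of the largest possible.

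**Key words.** tensor, multilinear rank, optimality conditions, condition number, Grassmann manifold, orthogonal group, exponential time hypothesis

**AMS subject classifications.** 15A69, 65F35, 65K10, 68Q17, 14P10

## 1. Introduction

A tensor of multilinear rank at most $(r,r,r)$ that is closest to $\mathcal A\in\mathbb R^{n\times n\times n}$ in the Frobenius norm is obtained by solving

$$\max\ \Phi(X,Y,Z)=\tfrac12\|\mathcal A\cdot(X,Y,Z)\|^2 \tag{1.1}$$

over $n\times r$ matrices with orthonormal columns. In the corresponding matrix problem, a stationary point with a nonsingular core and a negative semidefinite Hessian is a global maximum. Its sensitivity is governed by a singular value gap. For an integer matrix with entries of $n^{O(1)}$ bits, a nonzero gap is at least $2^{-n^{O(1)}}$, by root separation [14].

Eldén and Savas [8] gave first and second order conditions for (1.1) and a first order perturbation bound. The bound involves a gap in each mode, the conditioning of the core, and a factor measuring the coupling between the modes. They showed by a $2\times2\times2$ example that the Hessian can be singular at a maximum, and left the geometry near such singularities open. Two questions arise. Can their conditions be completed to a practical test for a local maximum? How large can the coupling factor be when the gaps and the core are harmless?

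We answer both questions for $r=\lfloor\rho n\rfloor$, with $0<\rho<1$ fixed and $n$ large.

- The order of the necessary conditions that characterize local maxima is $2^{\Theta(n^2)}$ (Theorem 4.1).
- Under the exponential time hypothesis (ETH), every test for a local maximum needs time $2^{\Omega(n^2)}$. Time $2^{O(n^2)}$ suffices for data of polynomial length (Theorem 4.2).
- For integer data of polynomial length, the worst condition number at a nondegenerate maximum is $2^{2^{\Theta(n^2)}}$ (Theorem 5.1).

The upper bounds are applications of standard real algebraic geometry. The contribution is the lower bounds.

First order analyses of tensor approximation are also given in [6, 7]. Best rank-one approximation is NP-hard [9], and conditional running time bounds for it, and through it for the Tucker problem, appear in [13, 17]. Since the rank-one problem has $3n$ unknowns, it cannot give a time bound beyond $2^{O(n)}$. NP-hardness is also known for quadratic functions on a Grassmann manifold [12], and for local optimality of general polynomials [1, 15]. We know of no earlier lower bounds for the three quantities above that reflect the full dimension $\Theta(n^2)$ of (1.1).

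The main step is to realize a large class of linear least squares problems on the orthogonal group $\mathrm O(k)$ as instances of (1.1) with $n=O(k)$. We combine this with two known ideas. One is Strassen's observation that a single matrix product contains, in a limiting sense, quadratically many independent scalar products [18]. The other is repeated squaring, as in [11, Example 1].

Section 2 fixes the notation and section 3 describes the construction. Optimality conditions are treated in section 4 and perturbation theory in section 5. The longest proof is deferred to Appendix A.

## 2. Tensor concepts and algebraic tools

**2.1. Points and gaps.** Unsubscripted norms and inner products are Euclidean or Frobenius, and $\|\cdot\|_2$ is the operator norm. The tensor $\mathcal A\cdot(X,Y,Z)$ has entries $\sum a_{\lambda\mu\nu}x_{\lambda i}y_{\mu j}z_{\nu l}$. The function $\Phi$ depends only on the triple of projectors

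$$\xi=(P,Q,R)=(XX^T,YY^T,ZZ^T)\in\mathrm{Gr}^3 .$$

We use the distance

$$d(\xi,\xi')^2=\tfrac12\left(\|P-P'\|^2+\|Q-Q'\|^2+\|R-R'\|^2\right),$$

which agrees infinitesimally with the canonical metric. The Hessian of $\Phi$ in this metric is $\mathbf H$.

Let $\mathcal F=\mathcal A\cdot(X,Y,Z)$ and $\mathcal F^x_\perp=\mathcal A\cdot(X_\perp,Y,Z)$, where $[X\ X_\perp]$ is orthogonal. As in [8], $\lambda_r^x$ is the smallest singular value of the mode-1 matricization of $\mathcal F$, and $\lambda_{r+1}^x$ is the largest one of that of $\mathcal F_\perp^x$. With the same definitions in the other modes, put

$$g=\min(\lambda_r^x-\lambda_{r+1}^x,\ \lambda_r^y-\lambda_{r+1}^y,\ \lambda_r^z-\lambda_{r+1}^z).$$

Always $g\le\|\mathcal A\|/\sqrt r$. We call a point *well separated* if

$$g\ge\|\mathcal A\|/(13\sqrt r).$$

At such a point the core conditioning measure $\kappa(\mathbf L)$ of [8, (5.14)] is at most $13\sqrt r$.

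**2.2. Three results from real algebraic geometry.** In the following statements the number of polynomials and their degrees are bounded by absolute constants.

**(R1)** A formula with two free variables and one block of $K$ quantified real variables is equivalent to a quantifier-free formula whose polynomials have degree $2^{O(K)}$ [3, Theorem 14.16].

**(R2)** A sentence with prefix $\exists t\in\mathbb R\ \forall x\in\mathbb R^K$ and integer coefficients of $\tau$ bits can be decided in $\tau^{O(1)}2^{O(K)}$ bit operations [16].

**(R3)** Each connected component of the real zero set of a polynomial in $K$ variables, with integer coefficients of $\tau$ bits, contains a point of norm at most $2^{\tau2^{O(K)}}$ [4].

A system of equations counts as one polynomial, by summing squares.

## 3. Best rank-$(r,r,r)$ approximation and the orthogonal group

**3.1. Least squares problems as tensor problems.** Split $\mathbb R^n=E_1\oplus E_2\oplus E_3$ into coordinate subspaces of dimensions $2k$, $r-k$, and $n-r-k$. For $\Omega\in\mathrm O(k)$ define the rank-$k$ projectors

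$$p(\Omega)=\frac15\begin{bmatrix}4I&2\Omega\\2\Omega^T&I\end{bmatrix},\qquad q(\Omega)=\frac15\begin{bmatrix}I&2\Omega\\2\Omega^T&4I\end{bmatrix}.$$

Their difference is the constant matrix $J=\frac35\operatorname{diag}(I,-I)$. With $R_0=\operatorname{diag}(I_r,0)$, put

$$\iota(\Omega)=\big(\operatorname{diag}(p(\Omega),I,0),\ \operatorname{diag}(q(\Omega),I,0),\ R_0\big)\in\mathrm{Gr}^3 .$$

This is an embedding, and

$$d(\iota(\Omega),\iota(\Omega'))^2=\tfrac8{25}\|\Omega-\Omega'\|^2. \tag{3.1}$$

Consider a list of affine functions of a $k\times k$ matrix, each declared to be of row type or of column type. Count the ordered pairs of rows, equal or not, that occur together in some function of row type. Add the corresponding count for columns. The sum is the *width* of the list. If every function involves a single row or a single column, the width is at most $2k$, however long the list is.

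**THEOREM 3.1.** *Let $k\ge4$, $r\ge5k$, and $n\ge r+k$. Let $f=(f_1,f_2,\dots)$ and $f_0$ be finitely many affine functions with rational coefficients and joint width less than $3k$. There are a rational $n\times n\times n$ tensor $\mathcal A$ and numbers $\Phi_0$, $c>0$, and $0<\epsilon\le1/100$ with the following properties.*

*(a) For all $\Omega\in\mathrm O(k)$,*
$$\Phi(\iota(\Omega))=\Phi_0-\tfrac\epsilon2\left(\|f(\Omega)\|^2-f_0(\Omega)^2\right).$$

*(b) If $\xi\in\mathrm{Gr}^3$ and $\Omega$ minimizes $d(\xi,\iota(\Omega))$, then*
$$2(\Phi_0-\Phi(\xi))\ge c\,d(\xi,\iota(\Omega))^2+\epsilon\left(\tfrac12\|f(\Omega)\|^2-2f_0(\Omega)^2\right).$$

*(c) We have $25r\le\|\mathcal A\|^2\le27r$, and $g\ge2/5$ at every $\iota(\Omega)$. These points are therefore well separated.*

*(d) For lists of total bit length $k^{O(1)}$, the entries of $\mathcal A$ have $k^{O(1)}$ bits and can be computed in time $n^{O(1)}$.*

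The proof is in Appendix A. When (b) is used near a point $\iota(\Omega_*)$, the triangle inequality and (3.1) give

$$\|\Omega-\Omega_*\|\le4\,d(\xi,\iota(\Omega_*)). \tag{3.2}$$

**3.2. Scalar products inside an orthogonal matrix.** The lower bounds use an integer $a$ such that

$$a\ge2,\qquad r\ge25a,\qquad n\ge r+5a. \tag{3.3}$$

We put $k=5a$ and $N=a^2$. If $r=\lfloor\rho n\rfloor$, we can take $N=\Theta(n^2)$.

Partition $\Omega$ into $4\times4$ blocks $\Omega_{\alpha\beta}$, with block sizes $a,a,2a,a$. For $1\le i,j\le a$ define

$$u_{ij}=\Omega_{13}(i,\,i-j+a),\qquad v_{ij}=\Omega_{23}(j,\,i-j+a),\qquad w_{ij}=-\Omega_{24}(j,i).$$

Their positions determine the width of the lists below:

- For fixed $i$, the $u_{ij}$ lie in one row and the $w_{ij}$ in one column.
- For fixed $j$, all the $v_{ij}$ and $w_{ij}$ lie in one row.
- The entries $u_{ij}$ and $v_{ij}$ lie in the same column.

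Let $\chi(\Omega)$ list the entries of

$$\Omega_{12},\qquad\Omega_{11}+\Omega_{14}-I,\qquad\Omega_{21}-\Omega_{24},\qquad\Omega_{34},$$

the entries above the diagonal in each $\Omega_{\alpha\alpha}$, and the entries of $\Omega_{13}$ and $\Omega_{23}$ other than the $u_{ij}$ and $v_{ij}$. Each member of $\chi$ involves one row.

**LEMMA 3.2.** *For every $\Omega\in\mathrm O(k)$,*

$$\Big|w_{ij}-\sum_l u_{i,j-l}\,v_{i+l,j}\Big|\le4\|\chi(\Omega)\|, \tag{3.4}$$

*where $l$ runs over the integers for which both factors are defined. Moreover, $(\chi,u,v)$ maps a neighborhood of $I$ in $\mathrm O(k)$ diffeomorphically onto a ball about $0$ whose radius $c_0$ is an absolute constant.*

*Proof.* Orthogonality of the first two block rows gives

$$-\Omega_{24}^T-\Omega_{13}\Omega_{23}^T=\Omega_{11}(\Omega_{21}-\Omega_{24})^T+\Omega_{12}\Omega_{22}^T+(\Omega_{11}+\Omega_{14}-I)\Omega_{24}^T .$$

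The right-hand side has norm at most $2\|\chi\|$. Now set to zero the entries of $\Omega_{13}$ and $\Omega_{23}$ that belong to $\chi$. This changes the $(i,j)$ entry of $\Omega_{13}\Omega_{23}^T$ by at most $2\|\chi\|$ and turns it into the sum in (3.4).

Write $\Omega=e^K$ with $K$ skew-symmetric. The derivative of $(\chi,u,v)$ at $K=0$ lists

$$K_{12},\quad K_{11}+K_{14},\quad K_{21}-K_{24},\quad K_{34},\quad K_{13},\quad K_{23},$$

and the upper triangles of the $K_{\alpha\alpha}$. It is a linear isomorphism whose inverse is bounded by an absolute constant. The second derivative is likewise bounded for $\|K\|\le1$. The inverse function theorem thus applies with a radius independent of $a$. □

Let $\mathcal M$ be the part of this neighborhood where $\chi=0$. It has coordinates $(u,v)$, and on it the left-hand side of (3.4) vanishes.

**3.3. Repeated squaring.** Number the pairs $(i,j)$ by $s=i+a(j-1)$. On $\mathcal M$,

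$$w_s=u_sv_s+(\text{fewer than $a$ products }u_{s'}v_{s''}\text{ with }\max(s',s'')>s). \tag{3.5}$$

Indeed, in (3.4) the second factor has index greater than $s$ if $l>0$, and the first does if $l<0$. In particular, $w_N=u_Nv_N$. Define the list

$$\gamma(\Omega)=(u_s-v_s,\ v_{s+1}-w_s)_{1\le s<N}.$$

Its members involve one row or one column, except for $a-1$ that involve two rows. Any list consisting of $\chi$, $\gamma$, and further one-row or one-column functions has width at most $2k+2a<3k$.

**LEMMA 3.3.** *Let $\Omega\in\mathcal M$ satisfy $\gamma(\Omega)=0$, $|u_N|\le|v_N|$, and $\max_s|v_s|\le1/(2a)$. Then*

$$(|v_1|/2)^{2^{N-1}}\le|v_N|\le(2|v_1|)^{2^{N-1}}.$$

*Proof.* Put $\mu_s=\max_{j\ge s}|v_j|$. By (3.5),

$$|v_{j+1}-v_j^2|\le a\mu_1\mu_{j+1}\le\tfrac12\mu_{j+1},\qquad j<N.$$

Maximizing over $j\ge s$ gives $\mu_{s+1}\le2\mu_s^2\le\mu_s/2$, so $\mu_s=|v_s|$ for all $s$. The displayed inequality now gives $\frac12v_s^2\le|v_{s+1}|\le2v_s^2$. Iterating proves the lemma. □

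## 4. Optimality conditions

**4.1. Higher order conditions.** Following [1], we say that $\xi_0$ satisfies the *necessary condition of order $j$* if

$$\Phi(\xi)\le\Phi(\xi_0)+o\big(d(\xi,\xi_0)^j\big)\qquad\text{as }\xi\to\xi_0 .$$

Order one is stationarity. Order two adds negative semidefiniteness of $\mathbf H$. These are the necessary conditions of [8, section 4].

**THEOREM 4.1.** *(a) Under (3.3), there is an integer tensor with a well-separated point that satisfies the necessary conditions of all orders less than $2^{a^2+1}$ but is not a local maximum. The Hessian there has a one-dimensional null space.*

*(b) There is an absolute constant $C$ such that, for every real $n\times n\times n$ tensor and every $r$, a point satisfying the necessary condition of order $2^{Cnr}$ is a local maximum.*

*Proof.* (a) Take $f=(\chi,\gamma,u_N-v_N)$ and $m=2^{N+1}$. The $w_s$ are quadratic in $(u,v)$ on $\mathcal M$. By Lemma 3.2, $(f,v_1)$ is therefore a coordinate system at $I$, and $f=0$ defines a smooth curve $\Omega(t)$ with $v_1=t$.

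On this curve $w_N=v_N^2$. By Lemma 3.3 it lies between two positive multiples of $|t|^{m/2}$ for small $t$. Since $w_N$ is smooth in the coordinates $(f,v_1)$, there is $C_1$ such that

$$|w_N|\le C_1\big(\|f\|+|v_1|^{m/2}\big)\quad\text{near }I .$$

Choose a rational $0<\theta\le1/(4C_1)$ and apply Theorem 3.1 with $f_0=\theta w_N$. For $\xi$ near $\xi_0=\iota(I)$, part (b) of that theorem gives

$$2(\Phi_0-\Phi(\xi))\ge c\,d(\xi,\iota(\Omega))^2+\tfrac\epsilon4\left(\|f(\Omega)\|^2-|v_1(\Omega)|^m\right). \tag{4.1}$$

Since $\Phi(\xi_0)=\Phi_0$, (3.2) yields $\Phi(\xi)\le\Phi(\xi_0)+O(d(\xi,\xi_0)^m)$. On the other hand,

$$\Phi(\iota(\Omega(t)))=\Phi_0+\tfrac\epsilon2\theta^2w_N^2>\Phi_0$$

for small $t\ne0$. Hence $\xi_0$ is not a local maximum.

The tangent of this curve is a null vector of $\mathbf H$. Conversely, along a geodesic in a null direction, (4.1) makes both $d(\xi,\iota(\Omega))$ and $\|f(\Omega)\|$ vanish to higher than first order. That direction is thus tangent to the curve. Clearing denominators gives an integer tensor.

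(b) Suppose that $\xi_0$ is not a local maximum. Then

$$\phi(t)=\max\{\Phi(\xi)-\Phi(\xi_0):d(\xi,\xi_0)^2\le t\}$$

is positive for $t>0$. The set $\{(t,y):t>0,\ y\le\phi(t)\}$ is defined by an existential formula in the $3nr$ entries of $X,Y,Z$. By (R1), it is described by finitely many nonzero polynomials of degree at most $D=2^{O(nr)}$.

Each boundary point $(t,\phi(t))$ is a zero of one of them. So some polynomial $\pi$ vanishes at such points along a sequence $t\to0$. Dividing by a power of $y$, we may assume $\pi(t,0)\not\equiv0$. Along the sequence,

$$c't^D\le|\pi(t,0)|=|\pi(t,0)-\pi(t,\phi(t))|\le C'\phi(t)$$

with positive constants $c'$ and $C'$. The condition of order $2D$ therefore fails. □

**4.2. The cost of an arbitrary test.** Theorem 4.1 concerns one hierarchy of conditions. The next result applies to every way of completing the second order test. The input is an integer tensor and a point given by rational projectors. We use ETH in the form supplied by the sparsification lemma [10]: for some $c>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{cM})$.

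**THEOREM 4.2.** *Fix $0<\rho<1$ and let $r=\lfloor\rho n\rfloor$. From a 3-CNF formula with $M$ clauses one can compute, in polynomial time, an integer tensor with $n=O(\sqrt M)$ and a well-separated point $\xi_0$ such that*

*(a) $\xi_0$ satisfies the necessary conditions of orders one, two, and three;*

*(b) if the formula is unsatisfiable, $\xi_0$ is a global maximum;*

*(c) if the formula is satisfiable, $\xi_0$ is not a local maximum.*

*Testing local or global maximality at such points is therefore coNP-hard, and under ETH it cannot be done in time $O(2^{c'n^2})$ for some $c'>0$ depending on $\rho$. Both tests can be carried out in time $\tau^{O(1)}2^{O(n^2)}$ on every input of length $\tau$.*

*Proof.* We first convert the formula into equations on a square array. Represent truth values by $\pm1$, and let one common unknown $z_0$ stand for false. A clause with literals $l_1,l_2,l_3$ is true exactly when

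$$l_1+l_2+z+z'=0,\qquad -z+l_3+z_0+z''=0$$

has a solution in new signs $z,z',z''$. The equations are homogeneous, so the value of $z_0$ need not be prescribed. Give every occurrence its own unknown and link the copies by a chain of equalities. There are now $O(M)$ equations with at most four terms each, and each unknown occurs at most three times.

We place these by the classical routing argument for three-stage networks [5]. Divide the unknowns into $b=O(\sqrt M)$ groups of size at most $b$, and divide the equations likewise. The occurrences are the edges of a bipartite multigraph on the groups, of maximum degree at most $4b$. By König's theorem it has a proper edge coloring with $4b$ colors, computable in polynomial time.

Take an $a\times a$ array with $a=4b$, and assign a row to each group and a column to each color. Each occurrence receives the two cells given by its color and its two groups. All these cells are distinct. Impose three kinds of equations:

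- the two cells of an occurrence are equal;
- in the row of a group of unknowns, cells belonging to the same unknown are equal;
- each original equation holds for its cells in the row of its group.

Each of these *array equations* lies in one row or one column and has at most four terms, with coefficients $\pm1$. They have a solution in $\{\pm1\}^{a\times a}$ exactly when the formula is satisfiable. Choose $n=O(a)$ so that (3.3) holds.

We next use Strassen's quadratic weights [18] to suppress the terms with $l\ne0$ in (3.4). Put $\theta=1/(3000a)$, $\Lambda=\theta^{-3a^2}$, and

$$x_{ij}=\theta^{-j^2}u_{ij},\qquad x'_{ij}=\theta^{-2ij}v_{ij},\qquad y_{ij}=\theta^{-j^2-2ij}w_{ij}.$$

On $\mathrm O(k)$ these have modulus at most $\Lambda$. Since $(j-l)^2+2(i+l)j=j^2+2ij+l^2$, (3.4) gives

$$\Big|y_{ij}-\sum_l\theta^{l^2}x_{i,j-l}\,x'_{i+l,j}\Big|\le4\Lambda\|\chi\|. \tag{4.2}$$

Let $f$ contain the following functions, each multiplied by $\Lambda^2$: the list $\chi$, the differences $x_{ij}-x'_{ij}$, the left-hand sides of the row array equations evaluated at $x$, and those of the column array equations evaluated at $x'$. Let it also contain, unweighted, $y_{ij}-y_{1j}$ for $i>1$ and $y_{1j}-y_{11}$ for $j>1$. Put $f_0=y_{11}/200$.

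Every function involves one row or one column of $\Omega$, and all vanish at $I$. Apply Theorem 3.1 and let $\xi_0=\iota(I)$. Denominators can be cleared at the end.

For any $\Omega\in\mathrm O(k)$ put $e=\|f(\Omega)\|$, $y=y_{11}$, and $\mu=\max|x_{ij}|$. The right-hand side of (4.2) is at most $4e/\Lambda$. Replacing $x'$ by $x$ in the sum changes it by at most $2e/\Lambda$. Also $|y_{ij}-y|\le2e$ and $\sum_{l\ne0}\theta^{l^2}\le3\theta$. Hence

$$|x_{ij}^2-y|\le3e+3\theta\mu^2\qquad\text{for all }i,j. \tag{4.3}$$

In particular $|y|\le3e+2\mu^2$, so $2f_0^2\le\frac12e^2+O(\|\Omega-I\|^4)$. Theorem 3.1(b) and (3.2) prove (a).

For (b), suppose that $|y|>100e$ for some $\Omega$. Then (4.3) gives $\mu^2\le2|y|$, and consequently $|x_{ij}^2-y|\le0.04|y|$. Thus $y>0$, and

$$|x_{ij}-\sigma_{ij}\sqrt y|\le0.04\sqrt y$$

for some signs $\sigma_{ij}$. The formula is unsatisfiable, so $\sigma$ violates an array equation. The left-hand side of that equation has modulus at least $0.84\sqrt y$ at $x$. By the definition of $f$, its modulus is at most $5e/\Lambda^2\le\sqrt y/20$. This is a contradiction.

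Therefore $|f_0|\le\frac12\|f\|$ on all of $\mathrm O(k)$. Theorem 3.1(b) gives $\Phi\le\Phi_0=\Phi(\xi_0)$ everywhere.

For (c), let $\sigma$ solve the array equations. For small $t\ne0$, take the point of $\mathcal M$ with $x=x'=t\sigma$. All weighted members of $f$ vanish there, and $|y_{ij}-t^2|\le3\theta t^2$. So

$$\|f\|\le6a\theta t^2<t^2/400\le f_0 .$$

By Theorem 3.1(a), $\Phi$ exceeds $\Phi_0$ arbitrarily close to $\xi_0$.

The hardness statements follow because $n^2=O(M)$. For the upper bound, local maximality says that there is $t>0$ such that $\Phi(\xi)\le\Phi(\xi_0)$ for all orthonormal $X,Y,Z$ with $d(\xi,\xi_0)^2\le t$. This sentence is covered by (R2) with $K=3nr$. Omitting the distance condition gives the global test. □

## 5. Perturbation theory

Let $\xi$ be a stationary point with $\mathbf H$ negative definite. By [8, Theorem 5.1], a perturbation $\mathcal E$ moves it, to first order, by the tangent vector $D$ that solves $\mathbf H(D)=(G_x,G_y,G_z)$, where

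$$G_x=-\left(F_\perp^xE_0^T+E_xF^T\right).$$

Here $F$, $F_\perp^x$, $E_0$, and $E_x$ are the mode-1 matricizations of $\mathcal F$, $\mathcal F_\perp^x$, $\mathcal E\cdot(X,Y,Z)$, and $\mathcal E\cdot(X_\perp,Y,Z)$. The other two components are analogous. Define the scale-invariant condition number

$$\operatorname{cond}(\mathcal A,\xi)=\|\mathcal A\|\max_{\|\mathcal E\|=1}\|D\|.$$

The right-hand side $G=(G_x,G_y,G_z)$ has norm at most $4\|\mathcal A\|\|\mathcal E\|$. Conversely, set $E_0=0$ and choose the three disjoint blocks $E_x,E_y,E_z$ freely. Each matricization of $\mathcal F$ has smallest singular value at least $g$, so every $G$ is attained with $\|\mathcal E\|\le\|G\|/g$. Thus

$$g\|\mathcal A\|\,\|\mathbf H^{-1}\|_2\le\operatorname{cond}(\mathcal A,\xi)\le4\|\mathcal A\|^2\|\mathbf H^{-1}\|_2 . \tag{5.1}$$

As in [8], this number measures the motion of the given maximum, whether or not there are other global maxima.

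**THEOREM 5.1.** *(a) Under (3.3), there is an integer tensor with entries of $n^{O(1)}$ bits and a well-separated global maximum $\xi$ at which $\mathbf H$ is negative definite and*

$$\operatorname{cond}(\mathcal A,\xi)\ge2^{2^{a^2}}.$$

*(b) For every integer $n\times n\times n$ tensor with entries of $\tau$ bits, and every stationary point with $\mathbf H$ negative definite,*

$$\operatorname{cond}(\mathcal A,\xi)\le2^{\tau2^{O(nr)}}.$$

*Proof.* (a) Fix an absolute integer $C_0\ge\max(4,2/c_0)$ and put $\zeta=1/(C_0a)$. Apply Theorem 3.1 with

$$f=(\chi,\ \gamma,\ v_1-\zeta,\ w_N),\qquad f_0=0 .$$

On $\mathcal M$, the equations $\gamma=0$ and $v_1=\zeta$ say that $u=(v_1,\dots,v_{N-1},t)$ for some $t$, and that

$$v=\big(\zeta,\ w_1(u,v),\ \dots,\ w_{N-1}(u,v)\big). \tag{5.2}$$

For $t=0$, the right-hand side maps the cube $\max|v_s|\le\zeta$ into itself. Its Jacobian has maximum row sum norm at most $2a\zeta\le1/2$ there. It therefore has a fixed point $v^*$, at which the implicit function theorem applies. Since $\|(u,v^*)\|\le\sqrt2a\zeta<c_0$, this fixed point defines a matrix $\Omega_*\in\mathcal M$.

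It follows that $t=u_N$ and the members of $f$ other than $w_N$ form a coordinate system at $\Omega_*$. Those members vanish on a smooth curve $\Omega(t)$, on which

$$w_N=t\,v_N^*+O(t^2).$$

Lemma 3.3 and $2\zeta\le1/4$ give

$$0<|v_N^*|\le2^{-2^N}.$$

Hence $f(\Omega_*)=0$, and the derivative of $f$ on $\mathrm O(k)$ is invertible at $\Omega_*$. By Theorem 3.1(b), $\xi=\iota(\Omega_*)$ is a global maximum. The same inequality and (3.2) show that $\Phi$ decreases at least quadratically near $\xi$, so $\mathbf H$ is negative definite.

By Theorem 3.1(a), the second derivative of $\Phi(\iota(\Omega(t)))$ at $t=0$ is $-\epsilon(v_N^*)^2$. Since $t$ is an entry of $\Omega(t)$, (3.1) shows that the squared speed of this curve is at least $8/25$. Consequently

$$\|\mathbf H^{-1}\|_2\ge\frac8{25\,\epsilon\,(v_N^*)^2}\ge2^{2^N}.$$

Theorem 3.1(c) gives $g\|\mathcal A\|\ge1$, so (5.1) proves the bound. By Theorem 3.1(d), clearing denominators leaves entries of $n^{O(1)}$ bits.

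(b) Consider the real solutions $(X,Y,Z,\Delta,z)$ of the following system. The matrices $X,Y,Z$ have orthonormal columns and represent a stationary point, $\Delta$ is a unit tangent vector there, and $z\mathbf H(\Delta)=\Delta$. In the ambient coordinates of [8, section 3.2], this system has $6nr+1$ unknowns, bounded degree, and integer coefficients of $O(\tau+\log n)$ bits.

The given stationary point is isolated, and its Hessian has finitely many eigenvalues. The solutions that lie over this point and have $z=-\|\mathbf H^{-1}\|_2$ therefore form a nonempty open and closed subset of the solution set. This subset contains a connected component, so (R3) gives $\|\mathbf H^{-1}\|_2\le2^{\tau2^{O(nr)}}$. Now use (5.1). □

The theorem locates the ill-conditioning in the estimate of [8]. Let $\mathbf S$ be the normalized off-diagonal part of the Hessian appearing in [8, (5.17)]. The factorization used there gives

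$$\|\mathbf H^{-1}\|_2\le\frac1{g^2\,(1-\lambda_{\max}(\mathbf S))}.$$

In our example the gap $g$ is within a constant factor of its largest possible value, and $\kappa(\mathbf L)=O(\sqrt r)$. The coupling factor $1/(1-\lambda_{\max}(\mathbf S))$ alone is doubly exponential in $a^2$.

## 6. Conclusion and future work

At proportional rank, good gaps and a well-conditioned core do not restore the matrix theory. The order of the conditions that characterize local maxima is $2^{\Theta(n^2)}$. For data of polynomial length, the same holds for the logarithm of the worst finite condition number and, under ETH, for the time needed to test optimality.

Two questions remain. For $r$ much smaller than $n$, our lower bounds have exponent of order $r^2$ and the upper bounds have exponent of order $nr$. We also do not know whether the maximum in Theorem 5.1(a) can be made the unique global maximum.

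## Appendix A. Proof of Theorem 3.1

For $\xi=(P,Q,R)$, let $P_{ij}$ and $Q_{ij}$ be the blocks with respect to $E_1\oplus E_2\oplus E_3$. Write $p=P_{11}$ and $q=Q_{11}$, and put

$$\delta=\operatorname{tr}(I-P_{22})+\operatorname{tr}(I-Q_{22}),\qquad\eta=\operatorname{tr}P_{33}+\operatorname{tr}Q_{33},\qquad\omega^2=\delta+\eta+\|p-q-J\|^2 .$$

*Step 1: $\omega$ controls the distance to the embedded group.* The implied constants in this step are absolute.

The second and third block columns of $P-\operatorname{diag}(p,I,0)$ have squared norms $\operatorname{tr}(I-P_{22})$ and $\operatorname{tr}P_{33}$. By symmetry, the whole matrix is $O(\omega)$. Also $p-p^2=P_{12}P_{21}+P_{13}P_{31}=O(\omega)$. The same holds for $Q$.

Put $U=p+q-I$ and $V=p-q$. Both have spectral norm at most one. As in the theory of pairs of projections [2],

$$UV+VU=2(p^2-p)-2(q^2-q),\qquad U^2+V^2=I+2(p^2-p)+2(q^2-q).$$

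Since $V=J+O(\omega)$, the first identity shows that the two diagonal $k\times k$ blocks of $U$ are $O(\omega)$. The second then gives $U_{12}U_{12}^T=\frac{16}{25}I+O(\omega)$. Hence $U_{12}=\frac45\Omega+O(\omega)$, where $\Omega$ is an orthogonal polar factor of $U_{12}$. From $p=\frac12(I+U+V)$ and $q=\frac12(I+U-V)$ we obtain

$$P=\operatorname{diag}(p(\Omega),I,0)+O(\omega),\qquad Q=\operatorname{diag}(q(\Omega),I,0)+O(\omega). \tag{A.1}$$

The third component of $\iota$ is constant, so (A.1) also holds for every $\Omega$ minimizing $d(\xi,\iota(\Omega))$.

*Step 2: a biaffine extension of the least squares function.* For $k\times k$ matrices $M$ and $M'$ put

$$\beta(M,M')=\langle f(M),f(M')\rangle-f_0(M)f_0(M').$$

A row-type function with linear part $\sum_i e_i^TMc_i$ contributes

$$\pm\sum_{i,i'}\langle M,\ e_ie_{i'}^TM'c_{i'}c_i^T\rangle$$

to the bilinear part of $\beta$. Collect the terms with the same pair $(i,i')$, and treat the column-type functions in the same way. By the width assumption, the bilinear part can be written as $-\frac8{25}\sum_\alpha\langle M,B_\alpha M'C_\alpha^T\rangle$, with fewer than $3k$ pairs of rational matrices $B_\alpha,C_\alpha$.

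Using the $k\times k$ blocks of $p$ and $q$, define

$$\begin{aligned}\psi(p,q)={}&-\beta(\tfrac52p_{12},\tfrac52q_{12})+\sum_\alpha\langle p_{11}-\tfrac45I,\ B_\alpha(q_{11}-\tfrac15I)B_\alpha^T\rangle\\&+\sum_\alpha\langle p_{22}-\tfrac15I,\ C_\alpha(q_{22}-\tfrac45I)C_\alpha^T\rangle .\end{aligned}$$

With $K_\alpha=\operatorname{diag}(B_\alpha,C_\alpha)$, expansion gives

$$\psi(p,q)=\sum_\alpha\langle p,K_\alpha qK_\alpha^T\rangle+\langle S,p\rangle+\langle S',q\rangle+\psi_0, \tag{A.2}$$

where $S$ and $S'$ are rational symmetric matrices and $\psi_0$ is a constant.

At $\iota(\Omega)$ we have $\psi=-\|f(\Omega)\|^2+f_0(\Omega)^2$. By (A.1), the value at $\xi$ differs from this by at most a constant times $\omega(\|f(\Omega)\|+|f_0(\Omega)|)+\omega^2$. Young's inequality gives

$$\psi(p,q)\le-\tfrac12\|f(\Omega)\|^2+2f_0(\Omega)^2+C_*\omega^2. \tag{A.3}$$

Enlarge $C_*$ so that it also exceeds $1+2k\|S\|+2k\|S'\|+\sum\|K_\alpha\|^2$. It can be taken to be a fixed polynomial in $k$ and in the sum of the absolute values of the coefficients of $(f,f_0)$. Let $\epsilon$ be the largest power of $1/4$ with $\epsilon C_*\le1/100$.

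*Step 3: the tensor.* The matrices $I+J+\epsilon S$ and $I-J+\epsilon S'$ have eigenvalues in $(0,2)$. Write them as

$$I+J+\epsilon S=\sum_{j=1}^kW_jW_j^T,\qquad I-J+\epsilon S'=\sum_{j=1}^kW'_jW_j'^T$$

with rational $2k\times2k$ matrices $W_j$ and $W_j'$, some possibly zero. To do so, take $LDL^T$ factorizations and express each pivot as a sum of four rational squares.

For (d), write a pivot $x/y$ as $xy/y^2$ and repeatedly subtract the largest integer square from $xy$. If $xy$ has $k^{O(1)}$ bits, this ends after $O(\log k)$ steps. That is at most $k$ for large $k$. All other parts of the construction are plainly polynomial, so (d) follows.

Define $n\times n$ matrices $T_1,\dots,T_r$, each with at most one nonzero block:

- for $j\le k$, $T_j$ has $(1,2)$ block $[\,0\ \ W_j\,]$;
- for $j\le k$, $T_{k+j}$ has $(2,1)$ block $[\,0\ \ W'_j\,]^T$;
- $T_{2k+1}$ has $(1,1)$ block $I$;
- $T_{2k+1+\alpha}$ has $(1,1)$ block $\sqrt\epsilon K_\alpha$;
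- the remaining $T_\nu$ are zero.

There is room for these because $r\ge5k$. All satisfy $\|T_\nu\|_2\le2$.

Let $b_1,\dots,b_{r-k}$ be the standard basis of $E_2$. Let $(i_\nu,j_\nu)$, $1\le\nu\le r$, run through

$$(1,1),\dots,(r-k,r-k),\ (1,2),\dots,(k,k+1)$$

in this order. The first $2k$ and the last $2k$ coordinates of $E_2$ are disjoint, so

$$b_{i_\nu}^TT_\nu=0,\qquad T_\nu b_{j_\nu}=0. \tag{A.4}$$

The mode-3 slices of $\mathcal A$ are

$$A_\nu=T_\nu+5\,b_{i_\nu}b_{j_\nu}^T\quad(\nu\le r),\qquad A_\nu=0\quad(\nu>r).$$

*Step 4: the objective function.* Fix $\nu\le r$ and put $x=\|(I-P)b_{i_\nu}\|^2$ and $y=\|(I-Q)b_{j_\nu}\|^2$. By (A.4),

$$|b_{i_\nu}^TPT_\nu Qb_{j_\nu}|\le2\sqrt{xy}\le x+y .$$

Since also $(1-x)(1-y)\le1-\frac12(x+y)$,

$$\|PA_\nu Q\|^2\le\|PT_\nu Q\|^2+25-\tfrac52(x+y).$$

The sum of $x+y$ over $\nu$ is at least $\delta$.

Next use $\|PT_jQ\|\le\|PT_j\|$ and $\|PT_{k+j}Q\|\le\|T_{k+j}Q\|$ for $j\le k$. With (A.2) these give

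$$\sum_\nu\|PT_\nu Q\|^2\le\operatorname{tr}(p+q)+\langle p,q\rangle+\langle J,p-q\rangle+\epsilon(\psi-\psi_0).$$

Furthermore,

$$\langle p,q\rangle+\langle J,p-q\rangle=\tfrac12\left(\|p\|^2+\|q\|^2+\|J\|^2-\|p-q-J\|^2\right),$$

$$\|p\|^2+\|q\|^2\le\operatorname{tr}(p+q)=2k+\delta-\eta .$$

Set $2\Phi_0=25r+3k+\frac12\|J\|^2-\epsilon\psi_0$. Combining these estimates yields

$$\sum_\nu\|PA_\nu Q\|^2\le2\Phi_0-\tfrac12\omega^2+\epsilon\psi(p,q). \tag{A.5}$$

Every estimate used is an equality at $\iota(\Omega)$, where $\omega=0$.

Let $\Gamma$ be the $n\times n$ Gram matrix of the matrices $PA_\nu Q$. It is supported in its leading $r\times r$ block, and

$$2\Phi(\xi)=\operatorname{tr}\Gamma-\operatorname{tr}((I-R)\Gamma).$$

The last term vanishes for $R=R_0$, which proves (a). In general, (A.3) and (A.5) give

$$2(\Phi_0-\Phi(\xi))\ge\tfrac14\omega^2+\operatorname{tr}((I-R)\Gamma)+\epsilon\left(\tfrac12\|f(\Omega)\|^2-2f_0(\Omega)^2\right).$$

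At $\iota(\Omega)$, the $(2,2)$ blocks of the slices show that $\Gamma\succeq25R_0$. By (A.1), there is $\omega_0>0$ such that $\Gamma\succeq R_0$ whenever $\omega\le\omega_0$. In that case

$$\operatorname{tr}((I-R)\Gamma)\ge\operatorname{tr}((I-R)R_0)=\tfrac12\|R-R_0\|^2,$$

and (b) follows from (A.1). If $\omega>\omega_0$, then (b) holds after decreasing $c$, because $d$ is bounded and the trace term is nonnegative.

*Step 5: the gaps.* At $\iota(\Omega)$ let $\Theta=\sum_\nu A_\nu QA_\nu^T$. The mode-1 Gram matrices of $\mathcal F$ and $\mathcal F_\perp^x$ are $X^T\Theta X$ and $X_\perp^T\Theta X_\perp$.

By (A.4), $\Theta$ is block diagonal. Its first block differs from $I+J+q=I+p$ by at most $1/100$ in spectral norm. Its second block is at least $25I$, and its third is zero. Therefore

$$\lambda_r^x-\lambda_{r+1}^x\ge\sqrt{1.99}-\sqrt{1.01}>\tfrac25 .$$

The second mode is handled in the same way, using $I-J+p=I+q$. In the third mode $\lambda_r^z\ge5$ and $\lambda_{r+1}^z=0$. Finally,

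$$25r\le\|\mathcal A\|^2\le25r+6k+1\le27r .$$

Since $\sqrt{27}/13<2/5$, this proves (c). □
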